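# Kac's walk in place of a Haar rotation: matrix formulas of bounded size, convex programs and local spectral statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $O(d\log d)$ steps of Kac's walk on $SO(d)$ can replace a Haar rotation in any vector-valued matrix formula of bounded size, inverses included. The law of the whole output vector changes by at most $d^{-A}$ in total variation, for any fixed $A$. The formula need only be defined for one rotation, and nothing is assumed about the dimensions, norms or conditioning of its fixed matrices. The order $d\log d$ is optimal. The same holds for the least-norm solution of a convex program in which the rotation acts on boundedly many vectors, provided the minimum is always finite and attained. It follows that symmetric matrix polynomials of bounded size and polynomial dimension have the same eigenvalue correlation measures of any fixed order as under Haar measure, up to error $d^{-A}$. We also obtain Edelman's law for the least singular value of every $k\times k$ compression of the walk after $\omega(d\log d)$ steps, when $k$ and $d-k$ tend to infinity.

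## 1 Introduction

Johnson and Lindenstrauss [17] reduced dimension by applying a uniformly random rotation of $\mathbb R^d$ and keeping a few coordinates. The symmetry of this map permits exact calculations, but the map is expensive to apply. Ailon and Chazelle [1] suggested using Kac's walk instead. This is a product of random rotations in coordinate planes, and it acts on a vector in place, at constant cost per step. Jain, Pillai and Smith [16] used a contraction estimate for the walk to construct a fast Johnson–Lindenstrauss transform with constant memory overhead. Their results were extended with Sah and Sawhney [15]; see also Chiclana [6].

How faithful a substitute is the walk? Its law is singular with respect to Haar measure until time $\binom d2$, and recent work shows that it mixes at about that scale [20, 25]. After nearly linear time one can therefore only hope to imitate particular uses of a Haar matrix. Pillai and Smith [24] proved that the image of one vector mixes in total variation in $O(d\log d)$ steps. Pillai, Smith and Vaikuntanathan [26] treated several columns in Wasserstein distance, as well as polynomials of low degree. Chen, Qin, Song, Yao and Zhao [5] proved rapid mixing of several columns for a parallel complex variant.

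These results concern vectors chosen in advance, or tests of low degree. In practice a sketch is usually passed to a linear solver or an optimizer. The answer then depends on the entire sketch, and can be sensitive to its smallest singular values. The guarantees we know for fast transforms in this setting are mainly of two kinds: inequalities requiring at least constant-factor oversampling [3, 29], and limits of averaged quantities when the dimensions are proportional [8, 19]. Experiments indicate much closer agreement with rotation-invariant models [7, 10].

Theorems 1.1 and 1.2 prove such agreement for Kac's walk, in total variation and after the optimal order of steps.

### 1.1 The walk and matrix formulas

For $x,y\in\mathbb R^d$ put $x\wedge y=xy^\top-yx^\top$. At time $t$, independently choose a uniform pair $i_t\ne j_t$ and a uniform angle $\theta_t\in[0,2\pi)$, and set
$$J_t=e_{j_t}\wedge e_{i_t},\qquad R_t=\exp(\theta_tJ_t),\qquad U_T=R_T\cdots R_1 .$$
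We write $U_\infty$ for a Haar element of $SO(d)$.

A *formula* $\mathcal R(U)$ is built from $U$, $U^\top$ and fixed real matrices of arbitrary dimensions, using addition, multiplication and inversion. Its *size* is the number of nodes in its expression tree. Thus a fixed matrix has size one, however large it is. The formula is *defined* at $U$ if all the inverses in it exist.

For random variables $\zeta,\zeta'$, write $\zeta\succeq_\epsilon\zeta'$ if
$$\Pr(\zeta\in B)\ge(1-\epsilon)\Pr(\zeta'\in B)\qquad\text{for every Borel set }B .$$
An undefined value belongs to no $B$. If $\zeta'$ is almost surely defined, this relation implies that the two laws are within $\epsilon$ in total variation.

### 1.2 Main results

In the following statements $C$ is a sufficiently large absolute constant and $\epsilon\in(0,1)$.

**Theorem 1.1.** *Suppose that*
$$d\ge(2s)^C,\qquad T\ge(2s)^C\,d\log(d/\epsilon).\tag{1}$$
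*Let $\mathcal R$ be a formula of size at most $s$ whose value has at most $s$ columns, and which is defined for at least one $U\in SO(d)$. Then $\mathcal R(U_\infty)$ is almost surely defined, and*
$$\mathcal R(U_T)\succeq_\epsilon\mathcal R(U_\infty).$$

**Theorem 1.2.** *Assume (1). Let $X:\mathbb R^N\to\mathbb R^{d\times s}$ be affine, and let $h:\mathbb R^N\times\mathbb R^{d\times s}\to(-\infty,\infty]$ be convex and lower semicontinuous. Suppose that $\min_z h(z,UX(z))$ is finite and attained for every $U\in SO(d)$, and let $z^*(U)$ be the minimizer of least Euclidean norm. Then*
$$z^*(U_T)\succeq_\epsilon z^*(U_\infty).$$

Theorem 1.1 involves no condition number, so it applies to resolvents arbitrarily close to the spectrum. This gives spectral comparisons at every scale.

**Corollary 1.3.** *Let $M(U)$ be a symmetric $N\times N$ matrix given by a formula of size at most $s$ without inversions. Denote its eigenvalues by $\lambda_a(U)$.*

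1. *If $d\ge(2sk)^C$ and $T\ge(2sk)^Cd\log(dN/\epsilon)$, then for every Borel $\varphi:\mathbb R^k\to[0,1]$, the expectations of $\sum_{a_1,\dots,a_k}\varphi(\lambda_{a_1},\dots,\lambda_{a_k})$ under $U_T$ and under $U_\infty$ differ by at most $\epsilon$.*
2. *Suppose that $M(U)$ is always positive semidefinite, and let $\ell=2s\log(3N/\epsilon)$. If $d\ge\ell^C$ and $T\ge\ell^Cd\log d$, then for $\lambda\in\{\lambda_{\min},\lambda_{\max}\}$ and all $x>0$,*
$$\Pr(\lambda(U_T)\le x)\le\Pr\big(\lambda(U_\infty)\le(1+\epsilon)x\big)+\epsilon .$$
*The same holds with $U_T$ and $U_\infty$ interchanged.*

**Corollary 1.4.** *Let $V,W\in\mathbb R^{d\times k}$ be any fixed matrices with orthonormal columns. If $k$, $d-k$ and $T/(d\log d)$ tend to infinity, then for every $t>0$,*
$$\Pr\Big(\sqrt{k(d-k)}\;\sigma_{\min}(V^\top U_TW)>t\Big)\longrightarrow e^{-t-t^2/2}.$$

This is the law found by Edelman [9] for Gaussian matrices and extended by Tao and Vu [27] to matrices with independent entries.

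**Remark 1.5.** Let $\Psi=\sqrt{d/m}\,\mathrm{Proj}_{[m]}U_T$, where $T=O(d\log(d/\epsilon))$. The first three items compare $\Psi$ with its Haar counterpart.

- *Least squares.* If $A$ has full column rank $k\le m$, the solution of $\min_x|\Psi(Ax-b)|$ is within $\epsilon$ of the Haar solution in total variation. This includes $m=k$.
- *Low-rank approximation.* Let $\operatorname{rank}A\ge m$, and let $\Pi$ project onto the range of $A\Psi^\top$. Applying Theorem 1.1 to each column shows that $\mathbb E\|(I-\Pi)A\|_F^2$ is within $\epsilon\|A\|_F^2$ of its value for a Gaussian sketch.
- *Compressed sensing.* Break ties in basis pursuit by the Euclidean norm. For every $m$ and every signal, the probability of exact recovery is within $\epsilon$ of the Gaussian probability. Theorem 1.2 also covers the LASSO.
- *Soft edges.* Taking $\epsilon=1/d$ in Corollary 1.3(2) resolves fluctuations of order $d^{-2/3}$. So wherever Johnstone's Tracy–Widom theorem [18] applies to the largest singular value of a Haar compression, it also applies after $d\log^{O(1)}d$ steps.
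- *Optimality.* A coordinate other than the first which has never been chosen gives a zero entry of $U_Te_1$. By the coupon collector bound, order $d\log(d/\epsilon)$ steps are necessary for $\epsilon\le1/2$. Some restriction on the number of columns is also necessary, as $\mathcal R(U)=U$ shows. We have not optimized the dependence on $s$.

### 1.3 Method, notation and organization

By the Kac–Rice formula [2], the density at $z$ of the solution of a random equation is the expectation of a product of two factors. One says that $z$ solves the equation. It is singular, but involves the action of $U$ on only a few vectors. The other is a Jacobian determinant. It has very high degree, but its degree in the angle of any one plane rotation is bounded. Proposition 4.2 bounds the expectation of every such nonnegative product from below by $1-\epsilon$ times its Haar value. A lower bound is enough because the Haar density has total mass one, and it lets us discard rare bad trajectories.

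The main estimate is Lemma 4.3, which shows that the Fourier modes of the second factor decay at a rate proportional to their degree, whatever the first factor does. Comparing an average over rotations with a Casimir operator, when the frequencies are bounded, is an idea used by Haah, Liu and Tan [12]. Here the comparison has to be made inside the stabilizer of a moving frame.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm under Haar measure. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Section 2 collects known facts. Section 3 proves that frames mix, and Section 4 proves the lower bound just described. Section 5 deduces the main results. Two standard reductions are proved in the appendices.

## 2 Preliminaries

From here until the end of Section 5.1, we assume $n\ge1$ and $d\ge Cn^3$, with $C$ sufficiently large.

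### 2.1 The spectral gap

For $S\subseteq[d]$, let $E_Sv(W)$ be the average of $v(OW)$ over the group $SO(S)$ of rotations of the coordinates in $S$. This is an orthogonal projection on $L^2(SO(d))$. The transition operator $K$ of the walk is the average of the $E_{\{i,j\}}$, so $0\le K\le I$. Put $\mathcal D(v)=\langle v,(I-K)v\rangle$.

**Lemma 2.1** (Maslen [21]; see also [4]). *For $m\ge2$, Kac's walk on $SO(m)$ has $L^2$ spectral gap $\frac{m+2}{2m(m-1)}\ge\frac1{2m}$.*

The gap inequality holds in every unitary representation of $SO(m)$. Apply it to $SO(S)$ and average over a uniform set $S$ of size $m$. This gives
$$\mathbb E_S\|v-E_Sv\|^2\le2m\,\mathcal D(v).\tag{2}$$
For $m\le1$ the left side is zero.

### 2.2 Representations of the rotation group

The irreducible representations of $SO(m)$, $m\ge5$, are indexed by integer sequences $\nu_1\ge\nu_2\ge\dots\ge|\nu_{\lfloor m/2\rfloor}|$, with last entry nonnegative if $m$ is odd. Write $|\nu|=\sum_j|\nu_j|$, and let $d_\nu$ be the dimension.

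**Lemma 2.2** (see [11]).

1. *The representation $\nu$ occurs in $(\mathbb C^m)^{\otimes|\nu|}$. Hence $\sum_{|\nu|=r}d_\nu\le m^r$.*
2. *Rotation by $\theta$ in a plane has eigenvalues $e^{il\theta}$ with $|l|\le\nu_1$, and $l=\nu_1$ occurs.*
3. *The Casimir element $-\sum_{a<b}(e_a\wedge e_b)^2$ acts as the scalar $c_\nu=\sum_j\nu_j(\nu_j+m-2j)$.*

Both $|\nu_j|$ and $m-2j$ are nonincreasing in $j$, so Chebyshev's sum inequality gives
$$c_\nu\ge(m/2-1)|\nu|.\tag{3}$$
Let $\mathcal M_\nu$ be the space of matrix coefficients of $\nu$. Projection onto $\mathcal M_\nu$ is convolution with $d_\nu$ times the character. It follows that
$$\sup|f|\le d_\nu\|f\|\quad(f\in\mathcal M_\nu),\qquad\quad \sup|\mathrm{Proj}_{\mathcal M_\nu}f|\le d_\nu^2\textstyle\int f\quad(f\ge0).\tag{4}$$

### 2.3 Flat frames

Let $\mathcal S=\{\psi\in\mathbb R^{d\times n}:\psi^\top\psi=I\}$, with uniform measure $\mu$. We write $\psi[i]\in\mathbb R^n$ for the $i$th row of $\psi$, and $r_i=|\psi[i]|$. Thus $r_i\le1$ and $\sum_ir_i^2=n$. Call $\psi$ *flat* if
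$$\sum_ir_i^4\le25n^2/d .$$
We use the estimate on which [16] is based.

**Lemma 2.3** ([24, Lemma 3.3]; [16, Lemma 3.2]). *Two Kac walks $X_t,Y_t$ on the unit sphere, with any starting points, can be coupled so that $\mathbb E\sum_i(X_t[i]^2-Y_t[i]^2)^2\le2e^{-t/2d}$.*

**Corollary 2.4.** *The frames that are not flat have measure at most $2ne^{-c\sqrt d}$. Moreover, for every $\psi\in\mathcal S$,*
$$\Pr(U_t\psi\text{ is not flat})\le2nd\,e^{-t/2d}+2ne^{-c\sqrt d}.$$

*Proof.* By Cauchy–Schwarz, a frame is flat if each column $x$ satisfies $\sum_ix[i]^4\le25/d$. The $\ell_4$ norm of a uniform unit vector has mean at most $(3/d)^{1/4}$. By concentration on the sphere [28], it exceeds $2d^{-1/4}$ with probability at most $2e^{-c\sqrt d}$. This proves the first claim.

For the second, couple each column to a stationary walk. Except with probability $2de^{-t/2d}$, their vectors of squared coordinates are within Euclidean distance $d^{-1/2}$. Now use the triangle inequality. ∎

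## 3 Contraction and mixing estimates for frames

We need total variation mixing on $\mathcal S$ with a single logarithm. The argument uses an infinitesimal coupling in the spirit of Oliveira [23]; see [5, 26] for closely related results on frames. As in Hairer and Mattingly [13], a change of the starting point is compensated by a change of the noise.

A matrix $\xi$ is tangent to $\mathcal S$ at $\psi$ if $\psi^\top\xi$ is skew-symmetric. Put $\kappa=200n^2/d$.

**Definition 3.1.** Given $\psi$ and a tangent vector $\xi_0=\xi$, let $\psi_t=U_t\psi$ and
$$a_t=\frac{\langle\xi_{t-1},J_t\psi_{t-1}\rangle}{\max\{|J_t\psi_{t-1}|^2,\kappa\}},\qquad \xi_t=R_t(\xi_{t-1}-a_tJ_t\psi_{t-1}).$$

The vector $\xi_t$ is tangent at $\psi_t$ and depends linearly on $\xi$. Its norm is nonincreasing in $t$, and $|a_t|\le\kappa^{-1/2}|\xi|\le\sqrt d\,|\xi|$.

The coefficient $a_t$ does not depend on $\theta_t$. Moreover $R_tJ_t\psi_{t-1}=\partial_{\theta_t}\psi_t$, and a derivative in $\theta_t$ has mean zero. By induction, every smooth $f$ on $\mathcal S$ therefore satisfies
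$$\langle\nabla K^tf(\psi),\xi\rangle=\mathbb E\langle\nabla f(\psi_t),\xi_t\rangle,\tag{5}$$
where $K$ also denotes the transition operator on frames.

**Lemma 3.2.** *For even $T$, every $\psi$ and every unit tangent vector $\xi$,*
$$\mathbb E|\xi_T|^2\le d\,e^{-T/(400n^2d)}+2nT\big(de^{-T/4d}+e^{-c\sqrt d}\big).$$

*Proof.* Consider one step from a pair $(\psi,\xi)$ with $\psi$ flat, and use primes for the new values. Set
$$Z=|\xi|^2,\qquad Y=\sum_ir_i^2|\xi[i]|^2,\qquad b=\psi\xi^\top-\xi\psi^\top .$$
Choosing the pair $(i,j)$ reduces $Z$ by at least
$$\frac{b_{ij}^2}{\max\{r_i^2+r_j^2,\kappa\}}\ge b_{ij}^2\Big(\frac1\kappa-\frac{r_i^2+r_j^2}{\kappa^2}\Big).$$
Since $\xi$ is tangent, $|b|^2=2Z+2|\psi^\top\xi|^2\ge2Z$. Also $\sum_jb_{ij}^2\le2r_i^2Z+2|\xi[i]|^2$. Flatness then gives
$$\sum_{i,j}b_{ij}^2(r_i^2+r_j^2)\le\frac{100n^2}dZ+4Y=\frac\kappa2Z+4Y .$$
Consequently
$$d(d-1)(\mathbb EZ'-Z)\le-\frac{3Z}{2\kappa}+\frac{4Y}{\kappa^2}.$$

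For $u$ uniform on the unit circle, $\mathbb E\langle u,x\rangle^2\langle u,y\rangle^2\le\frac38|x|^2|y|^2$. The correction in Definition 3.1 does not increase $|\xi[i]|^2+|\xi[j]|^2$. So, on average over the angle, rows $i$ and $j$ contribute at most $\frac34(r_i^2+r_j^2)(|\xi[i]|^2+|\xi[j]|^2)$ to $Y'$. Summing over ordered pairs,
$$d(d-1)(\mathbb EY'-Y)\le-\frac{d-1}2Y+\frac{3n}2Z .$$

Let $\Lambda=Z+Y/(3n\kappa)$, so that $Z\le\Lambda\le dZ$. We have $\kappa(d-1)/2\ge50n^2\ge12n+1$. The last two displays therefore give $d(d-1)(\mathbb E\Lambda'-\Lambda)\le-\Lambda/\kappa$, and hence
$$\mathbb E\Lambda'\le\Big(1-\frac1{200n^2d}\Big)\Lambda .$$
Iterate this from time $T/2$ to time $T$, discarding a trajectory when it visits a frame that is not flat. Discarded trajectories have $|\xi_T|\le1$, and Corollary 2.4 bounds their probability. ∎

**Proposition 3.3.** *There is $T_1\le Cn^2d\log d$ such that, for every $\psi\in\mathcal S$, the law of $U_{T_1}\psi$ is within $d^{-2}$ of $\mu$ in total variation.*

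*Proof.* Let $A$ be an absolute constant, to be chosen. By Lemma 3.2 and our assumption on $d$, there is $T\le C_An^2d\log d\le d^2$ such that $\mathbb E|\xi_T|^2\le d^{-A}|\xi|^2$ for all $\psi$ and $\xi$.

Define a linear map from $\mathbb R^T$ to the tangent space at $\psi$ by
$$Da=\sum_{t\le T}a_t\,U_{t-1}^\top J_tU_{t-1}\psi .$$
Then $U_TD$ is the derivative of $U_T\psi$ with respect to the angles. With the coefficients of Definition 3.1, we have $U_T^\top\xi_T=\xi-Da$ and $|a|\le d^{3/2}|\xi|$.

Sum the bound on $\mathbb E|\xi_T|^2$ over an orthonormal tangent basis and apply Markov's inequality. Except with probability $4d^{2-A}$, we get $|\xi_T|\le|\xi|/2$ for all $\xi$ simultaneously. On this event $\langle\xi,Da\rangle\ge|\xi|^2/2$, and so $|D^*\xi|\ge|\xi|/(2d^{3/2})$.

Let $\Sigma$ be the operator on $\mathbb R^{d\times n}$ obtained by adding to $DD^*$ the projection onto the normal space at $\psi$. We have shown that $\operatorname{tr}\Sigma^{-1}\le4d^5$ except with probability $4d^{2-A}$.

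Fix a smooth $\omega_0:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\omega=\omega_0(\operatorname{tr}\Sigma^{-1}/4d^5)$, with $\omega=0$ when $\Sigma$ is singular. For smooth $f:\mathcal S\to[0,1]$, put
$$g(\psi)=\mathbb E[\omega f(U_T\psi)].$$
Then $|K^Tf-g|\le4d^{2-A}$ everywhere.

Let $\xi$ be a unit tangent vector. On the support of $\omega$, the vector $v=D^*\Sigma^{-1}\xi$ satisfies $Dv=\xi$. Integration by parts in the angles gives
$$\partial_\xi g=\mathbb E\Big[f(U_T\psi)\Big(\partial_\xi\omega-\sum_t\partial_{\theta_t}(\omega v_t)\Big)\Big].$$
On that support $\|\Sigma^{-1}\|_{\rm op}\le8d^5$. The operators $D$ and $\Sigma$, and their first derivatives in $\xi$ or in any one angle, have operator norm $O(T)=O(d^2)$. Hence $|\nabla g|\le d^{C_1}$, with $C_1$ independent of $A$.

By (5), $|\nabla K^Tg|\le d^{C_1-A/2}$. The diameter of $\mathcal S$ is at most $\pi\sqrt n$, so the oscillation of $K^{2T}f$ is at most
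$$\pi\sqrt n\,d^{C_1-A/2}+8d^{2-A}.$$
This is at most $d^{-2}$ for large $A$. Since $\mu$ is stationary, we may take $T_1=2T$. ∎

## 4 A lower bound for admissible functions

**Definition 4.1.** A continuous function $F$ on $SO(d)$ is *$n$-admissible* if there is a frame $\psi_0\in\mathcal S$ with the following property. For every $U\in SO(d)$ and every plane orthogonal to the columns of $\psi_0$, the function $\theta\mapsto F(UR(\theta))$ is a trigonometric polynomial of degree at most $n$. Here $R(\theta)$ is rotation by $\theta$ in that plane.

The definition puts no quantitative restriction on how $F$ depends on $U\psi_0$.

**Proposition 4.2.** *If $d\ge Cn^3$ and $T\ge Cn^4d\log(d/\epsilon)$, then every nonnegative $n$-admissible $F$ satisfies*
$$\mathbb EF(U_T)\ge(1-\epsilon)\,\mathbb EF(U_\infty).$$

Fix $\psi_0$, and let $\mathsf H\cong SO(d-n)$ be its stabilizer. For $W\in SO(d)$ we write $\psi=W\psi_0$. The fibers of $W\mapsto\psi$ are the cosets $W\mathsf H$.

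For a representation $\nu$ of $\mathsf H$, let $\mathcal H_\nu$ consist of the bounded Borel functions $v$ such that $h\mapsto v(Wh)$ lies in $\mathcal M_\nu$ for every $W$. This space is preserved by $K$, by each $E_S$, and by multiplication by bounded Borel functions of $\psi$.

### 4.1 Decay at a rate proportional to the degree

**Lemma 4.3.** *Let $\nu_1\le n$. If $v\in\mathcal H_\nu$ vanishes wherever $\psi$ is not flat, then*
$$\mathcal D(v)\ge\frac{c\,|\nu|}{n^4d}\,\|v\|^2 .$$

*Proof.* Let $P=I-\psi\psi^\top$. For $u\in\mathcal H_\nu$, define a skew-symmetric $d\times d$ matrix $\Xi u(W)$ by
$$x^\top\,\Xi u(W)\,y=\frac{d}{dt}\Big|_{t=0}u\big(\exp(t\,Px\wedge Py)\,W\big).$$
The curve stays in the fiber of $W$, so the derivative exists. Clearly $\Xi u=P(\Xi u)P$. We use three further properties.

(a) We have $\|\Xi u\|^2=2c_\nu\|u\|^2\ge\frac12|\nu|d\,\|u\|^2$. This follows by applying Lemma 2.2(3) and (3) on each fiber.

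(b) Let $Q,Q'$ be orthogonal projections depending only on $\psi$, of ranks at most $a,a'$. Then $\|Q(\Xi u)Q'\|^2\le aa'n^2\|u\|^2$. Indeed, for unit vectors $x,y$, the matrix $Px\wedge Py$ generates a plane rotation of speed at most one. By Lemma 2.2(2), differentiation along it multiplies the $L^2$ norm of $u$ on a fiber by at most $n$.

(c) Suppose $u=E_Su$. Then $\Xi u(OW)=O\,\Xi u(W)\,O^\top$ for $O\in SO(S)$. Also $x^\top(\Xi u)y=0$ if $x,y$ are supported in $S$ and orthogonal to the columns of $\psi$, since then $\exp(t\,x\wedge y)\in SO(S)$.

By (a), it suffices to show that $\|\Xi v\|^2\le Cn^4d^2\mathcal D(v)$. We treat separately the set of large rows,
$$\mathcal L=\{i:r_i^2>800n^2/d\}.$$
Below, $P_S$ is the coordinate projection onto $S$.

*Step 1: the large rows.* Let $S$ be a uniform set of $400$ coordinates. Let $\mathcal E_S$ be the set of frames for which some $i\in S$ has $r_i^2>\frac12\sum_{l\in S}r_l^2$.

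Fix $\psi$ and $i\in\mathcal L$. Given $i\in S$, the mean of $\sum_{l\in S\setminus i}r_l^2$ is at most $400n/d$. By Markov's inequality, $\psi\in\mathcal E_S$ with conditional probability at least $1/2$. Therefore
$$\frac{200}d\|P_{\mathcal L}\Xi v\|^2\le\mathbb E_S\|1_{\mathcal E_S}P_S\Xi v\|^2 .\tag{6}$$

On the other hand, $\mathcal E_S$ occupies little of any $SO(S)$-orbit. After a Haar rotation of $S$, the fraction $r_i^2/\sum_{l\in S}r_l^2$ is a convex combination of squared one-dimensional projections of a uniform unit vector in $\mathbb R^{400}$. Its second moment is at most $3/400^2$. So $\mathcal E_S$ has measure at most $12/400=0.03$ in the orbit. If the denominator is zero, the orbit misses $\mathcal E_S$ altogether.

By (c), $|P_S\Xi E_Sv|$ is constant on orbits. Hence
$$\begin{aligned}\|1_{\mathcal E_S}P_S\Xi v\|&\le\sqrt{0.03}\,\|P_S\Xi E_Sv\|+\|P_S\Xi(v-E_Sv)\|\\&\le\sqrt{0.03}\,\|P_S\Xi v\|+2\|P_S\Xi(v-E_Sv)\|.\end{aligned}$$
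Square this, average over $S$, and use (b) and (2). Together with (6), we obtain
$$\|P_{\mathcal L}\Xi v\|^2\le0.12\,\|\Xi v\|^2+Cn^2d^2\,\mathcal D(v).\tag{7}$$

*Step 2: the remaining rows.* For $S\subseteq[d]$, let $Q_S$ project onto the vectors that are supported in $S\setminus\mathcal L$ and orthogonal to the columns of $\psi$. Put $Q=Q_{[d]}$. Now let $S$ contain each coordinate independently with probability $q=4000n^2/d$. We claim that, for flat $\psi$,
$$\mathbb E_SQ_S\ge\tfrac q2\,Q .\tag{8}$$

Flatness gives $\sum_{i\in\mathcal L}r_i^2\le1/32$. Thus the matrix $G_S=\sum_{i\in S\setminus\mathcal L}\psi[i]\psi[i]^\top$ satisfies
$$\mathbb EG_S\ge\tfrac{31}{32}\,qI,\qquad\mathbb E|G_S-\mathbb EG_S|^2\le25qn^2/d .$$
By Chebyshev's inequality, the event $\mathcal G=\{G_S\ge\frac q2I\}$ has probability at least $0.9$. It is increasing in $S$, so the same bound holds conditionally on $i\in S$, for any $i$.

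For $x$ in the range of $Q$,
$$x^\top Q_Sx\ge1_{\mathcal G}\,|P_Sx|^2-\frac2q\Big|\sum_{i\in S}x[i]\psi[i]\Big|^2 .$$
The sum has mean $q\psi^\top x=0$ and second moment at most $q(800n^2/d)|x|^2$. So the right side has mean at least $(0.9-0.4)q|x|^2$. Since $Q_S=QQ_SQ$, this proves (8).

Let $S'$ be an independent copy of $S$, and let $S''=S\cup S'$. The matrix $\Xi v$ vanishes wherever $\psi$ is not flat. Using (8) twice, then (c), then (b), we get
$$\begin{aligned}\frac{q^2}4\|Q(\Xi v)Q\|^2&\le\mathbb E\|Q_S(\Xi v)Q_{S'}\|^2=\mathbb E\|Q_S\,\Xi(v-E_{S''}v)\,Q_{S'}\|^2\\&\le n^2\,\mathbb E\big[|S''|^2\,\|v-E_{S''}v\|^2\big].\end{aligned}$$
Given its size, $S''$ is uniform. Also $\mathbb E|S''|^3\le C(qd)^3$. Hence (2) gives
$$\|Q(\Xi v)Q\|^2\le Cn^4d^2\,\mathcal D(v).\tag{9}$$

*Step 3: combining the estimates.* Let $\psi$ be flat and $\psi^\top x=0$. Then $\psi^\top(I-P_{\mathcal L})x=-\psi^\top P_{\mathcal L}x$, and so
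$$|(I-Q)x|^2=|P_{\mathcal L}x|^2+\big|G_{[d]}^{-1/2}\psi^\top P_{\mathcal L}x\big|^2\le2|P_{\mathcal L}x|^2 .$$
Apply this to the rows and columns of $\Xi v$, and use skew-symmetry. With (7) and (9), this yields
$$\|\Xi v\|^2\le\|Q(\Xi v)Q\|^2+4\|P_{\mathcal L}\Xi v\|^2\le0.48\,\|\Xi v\|^2+Cn^4d^2\,\mathcal D(v).$$
The lemma follows. ∎

Let $\chi$ denote multiplication by the indicator that $\psi$ is flat, and put $\widetilde K=\chi K\chi$. This operator is symmetric and positive semidefinite, and $\langle v,\widetilde Kv\rangle=\|\chi v\|^2-\mathcal D(\chi v)$. Lemma 4.3 therefore gives
$$\|\widetilde K^tv\|\le\exp\Big(-\frac{c|\nu|t}{n^4d}\Big)\|v\|\qquad(v\in\mathcal H_\nu,\ \nu_1\le n).\tag{10}$$

### 4.2 Proof of Proposition 4.2

We may assume $\int F=1$.

*Expansion on the fibers.* Consider the continuous functions on $\mathsf H$ that have degree at most $n$ along every translate of every group of plane rotations. They form a closed space invariant under left and right translation. By the Peter–Weyl theorem and Lemma 2.2(2), this space is the sum of the $\mathcal M_\nu$ with $\nu_1\le n$. Projecting on each fiber gives a finite expansion
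$$F=F_0+\sum_{\nu\ne0,\ \nu_1\le n}F_\nu,\qquad F_\nu\in\mathcal H_\nu,\qquad|F_\nu|\le d_\nu^2F_0,\tag{11}$$
where the last bound is (4). The fiber average $F_0$ is a probability density on $\mathcal S$.

*Three blocks of steps.* Let $V$ be a walk of length $T_1$, as in Proposition 3.3. Note that $V^\top$ has the same law as $V$. Let $m_\psi$ be the minimum of $\mu$ and the law of $V\psi$. Then $m_\psi\le\mu$, and its mass is at least $1-d^{-2}$. By the Radon–Nikodym theorem for kernels, there is a Borel $w:\mathcal S^2\to[0,1]$ with
$$m_\psi(d\phi)=w(\psi,\phi)\Pr(V\psi\in d\phi).$$
Define a functional and an operator by
$$\mathsf Au=\mathbb E\big[w(\psi_0,V\psi_0)\,u(V)\big],\qquad\mathsf Bu(W)=\mathbb E\big[w(V\psi,\psi)\,u(VW)\big].$$
The weight in $\mathsf B$ is constant on fibers, so $\mathsf B$ preserves each $\mathcal H_\nu$.

Take $T_2=\lceil Cn^4d\log d\rceil$, with $C$ large enough that the factor in (10) is at most $d^{-6|\nu|}$ at $t=T_2$, and that $e^{-T_2/2d}\le d^{-3}$. Let $T_0=2T_1+T_2$. All our weights lie in $[0,1]$ and $F\ge0$, so
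$$\mathbb EF(U_{T_0})\ge\mathsf A\widetilde K^{T_2}\mathsf BF .\tag{12}$$

For $g\ge0$ on $\mathcal S$, the substitution $\phi=V\psi$ gives
$$\int g\,\mathsf BF_0\,d\mu=\int F_0(\phi)\,m_\phi(g)\,\mu(d\phi)\le\int g\,d\mu .$$
Hence $\mathsf BF_0\le1$ almost everywhere. Taking $g=1$ shows that $\int\mathsf BF_0\ge1-d^{-2}$.

*The term $F_0$.* Removing the flatness restriction from $\widetilde K^{T_2}\mathsf BF_0$ changes it in $L^1$ by at most the probability that a stationary trajectory visits a frame that is not flat. By Corollary 2.4 and Lemma 2.1,
$$\Big\|\widetilde K^{T_2}\mathsf BF_0-\int\mathsf BF_0\Big\|_{L^1}\le2n(T_2+1)e^{-c\sqrt d}+e^{-T_2/2d}\le d^{-2}.$$
On functions of $\psi$, the functional $\mathsf A$ is integration against $m_{\psi_0}\le\mu$. It follows that
$$\mathsf A\widetilde K^{T_2}\mathsf BF_0\ge(1-d^{-2})^2-d^{-2}\ge1-3d^{-2}.$$

*The other terms.* If $u\in\mathcal H_\nu$, then (4) bounds $|u(W)|$ by $d_\nu$ times the $L^2$ norm of $u$ on the fiber of $W$. That norm is a function of $\psi$, so $|\mathsf Au|\le d_\nu\|u\|$. By (11), we also have $\|\mathsf BF_\nu\|\le d_\nu^2$. Hence (10) and Lemma 2.2(1) give
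$$\sum_{\nu\ne0}\big|\mathsf A\widetilde K^{T_2}\mathsf BF_\nu\big|\le\sum_{\nu\ne0}d_\nu^3\,d^{-6|\nu|}\le\sum_{r\ge1}d^{-3r}.$$
Substituting into (12), we conclude that $\mathbb EF(U_{T_0})\ge(1-1/d)\int F$.

*Amplification.* For every $W$, the function $U\mapsto F(UW)$ is admissible with frame $W\psi_0$. The bound just proved therefore shows that
$$F'=K^{T_0}F-(1-1/d)\textstyle\int F$$
is nonnegative everywhere. It is admissible with frame $\psi_0$, and $\int F'=d^{-1}\int F$. Iterating gives $K^{jT_0}F\ge(1-d^{-j})\int F$ everywhere, and further steps preserve this bound. Take $j=\lceil\log(1/\epsilon)/\log d\rceil$. ∎

## 5 Proofs of the main results

### 5.1 Solutions of equations

**Proposition 5.1.** *Let $d,T$ be as in Proposition 4.2. Let $\mathcal X:\mathbb R^N\to\mathbb R^{d\times n}$ and $\mathcal F:\mathbb R^N\times\mathbb R^{d\times n}\to\mathbb R^N$ be continuously differentiable, and put $\Phi_U(z)=\mathcal F(z,U\mathcal X(z))$. Assume that:*

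1. *$\det D\Phi_U(z)$ does not take both signs as $(U,z)$ varies;*
2. *for each $U\in SO(d)$, either $\Phi_U$ is a diffeomorphism of $\mathbb R^N$, or its Jacobian determinant vanishes identically.*

*Let $z(U)=\Phi_U^{-1}(0)$ in the first case, and leave it undefined in the second. Then $z(U_T)\succeq_\epsilon z(U_\infty)$.*

*Proof.* Let $p_\eta$ be the centered Gaussian density on $\mathbb R^N$ with covariance $\eta^2I$. We claim that, for fixed $z$, the function
$$F_z(U)=p_\eta(\Phi_U(z))\,|\det D\Phi_U(z)|$$
is $n$-admissible. Choose a frame whose span contains the columns of $\mathcal X(z)$, and let $R(\theta)$ be as in Definition 4.1. Then $UR(\theta)\mathcal X(z)$ does not depend on $\theta$. So neither does the first factor of $F_z$, nor do the partial derivatives of $\mathcal F$ at $(z,UR(\theta)\mathcal X(z))$.

Write $R(\theta)=R_0+e^{i\theta}R_++e^{-i\theta}R_-$, where $R_\pm$ are complex matrices of rank one. Left multiplication by $R_\pm$ has rank $n$ on $\mathbb C^{d\times n}$. By the chain rule,
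$$D\Phi_{UR(\theta)}(z)=A_0+e^{i\theta}A_++e^{-i\theta}A_-,\qquad\operatorname{rank}A_\pm\le n .$$
Its determinant is a trigonometric polynomial of degree at most $n$. By the first assumption, so is the absolute value of the determinant. This proves the claim.

For continuous, compactly supported $\varphi\ge0$, Proposition 4.2 and Fubini's theorem give
$$\mathbb E\int\varphi(z)F_z(U_T)\,dz\ge(1-\epsilon)\,\mathbb E\int\varphi(z)F_z(U_\infty)\,dz .$$
If $\Phi_U$ is a diffeomorphism, the inner integral equals $\int\varphi(\Phi_U^{-1}y)\,p_\eta(y)\,dy$. This is at most $\sup\varphi$, and it tends to $\varphi(z(U))$ as $\eta\to0$. For other $U$ the integral is zero. Dominated convergence, followed by regularity of finite Borel measures, completes the proof. ∎

### 5.2 Proof of Theorem 1.1

By Appendix A, there are fixed matrices $B,B'$ and a square matrix
$$L(U)=A_0+\sum_{j\le s^2}A_jUA_j'$$
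with the following properties. The formula $\mathcal R$ is defined exactly when $L(U)$ is invertible, and then $\mathcal R(U)=BL(U)^{-1}B'$. The function $\det L$ is analytic and not identically zero on the connected manifold $SO(d)$. So it is nonzero almost everywhere.

This determinant may change sign, so we solve the system twice. Let $k\le s$ be the number of columns of $B'$, and put
$$\Phi_U(Z)=L(U)Z-(B',B'),$$
where $Z$ has $2k$ columns. This has the form required in Proposition 5.1, with $\mathcal X(Z)=(A_j'Z)_j$ and $n\le2s^3$. Its Jacobian determinant is $(\det L(U))^{2k}\ge0$, so both assumptions hold. Since $\mathcal R(U)$ is a fixed linear function of the solution, the theorem follows. ∎

### 5.3 Proof of Theorem 1.2

First let $h$ be finite, smooth and convex, and consider the minimizer of $h(z,UX(z))+\alpha|z|^2$ with $\alpha>0$. Let $X_0$ be the linear part of $X$. For $Y,W\in\mathbb R^{d\times s}$, set
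$$\Phi_U(z,Y,W)=\big(\nabla_1h(z,Y)+2\alpha z+X_0^*W,\;\;UX(z)-Y,\;\;UW-\nabla_2h(z,Y)\big).$$
This has the required form with $n=2s$.

In the equation $\Phi_U=(a,A,B)$, the last two components determine $Y$ and $W$ from $z$. The first then says that $z$ is a critical point of
$$h(z,UX(z)-A)+\alpha|z|^2+\langle X_0^*U^\top B-a,\,z\rangle .$$
The Hessian of this function is at least $2\alpha I$. So it has exactly one critical point, which depends smoothly on $(a,A,B)$. Thus $\Phi_U$ is a diffeomorphism, and the first component of $\Phi_U^{-1}(0)$ is the regularized minimizer.

The Jacobian determinant never vanishes, and it is continuous on a connected domain. It therefore has constant sign, and Proposition 5.1 applies.

For general $h$, Appendix B expresses $z^*(U)$ as an iterated pointwise limit of such regularized minimizers. The relation $\succeq_\epsilon$ passes to pointwise limits, as one sees by testing against bounded continuous nonnegative functions. ∎

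### 5.4 Proof of Corollary 1.3

For the first part, let $\pi_\eta(x)=\eta/(\pi(x^2+\eta^2))$. Fix $x_1,\dots,x_k\in\mathbb R$ and $a_1,\dots,a_k\in[N]$. The vector with nonnegative entries
$$e_{a_j}^\top\,\pi_\eta\big(M(U)-x_jI\big)\,e_{a_j},\qquad1\le j\le k,$$
is given by a formula of size $O(sk)$. Apply Theorem 1.1 with $\epsilon'=\epsilon N^{-k}$, take the expectation of the product of the entries, and sum over the indices. This gives
$$\mathbb E\prod_j\operatorname{tr}\pi_\eta(M(U_T)-x_jI)\ge(1-\epsilon')\,\mathbb E\prod_j\operatorname{tr}\pi_\eta(M(U_\infty)-x_jI).$$
As $\eta\to0$, the two expectations, viewed as densities in $(x_1,\dots,x_k)$, converge weakly to the respective measures $\mathbb E\sum_{a_1,\dots,a_k}\delta_{(\lambda_{a_1},\dots,\lambda_{a_k})}$. The limits satisfy the same inequality, and both have mass $N^k$. This proves the first part.

For the second part we use a variant of Newman's rational functions [22]. Put $J=\lceil\log_2(3/\epsilon)\rceil$ and $p=\lceil\log_2(4N/\epsilon^2)\rceil$, and let
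$$r(y)=\prod_{j=0}^J\Big(\frac{1+2^jy+4^jy^2}{1-2^jy+4^jy^2}\Big)^p .$$
Each fraction is positive. It is at most one for $y\le0$, at least one for $y\ge0$, and greater than two when $2^jy\in[1/2,1]$. Hence $r\le1$ on $(-\infty,0]$, and $r>2^p$ on $[\epsilon/3,1]$.

Let $g$ be an independent uniform unit vector in $\mathbb R^N$, and set
$$\zeta=g^\top r\big((M-xI)(M+xI)^{-1}\big)\,g .$$
If $\lambda_{\max}\le x$, then $\zeta\le1$. If $\lambda_{\max}>(1+\epsilon)x$, then $\zeta\ge2^p\langle g,u\rangle^2$ for a top unit eigenvector $u$. In that case $\zeta>1$, except with probability at most $\sqrt N2^{-p/2}\le\epsilon/2$.

For fixed $g$, the number $\zeta$ is given by a formula of size $O(sJp)$. Theorem 1.1 with error $\epsilon/2$ now yields both inequalities for $\lambda_{\max}$. For $\lambda_{\min}$, argue in the same way with $(x'I-M)(x'I+M)^{-1}$, where $x'=(1+\epsilon)x$. ∎

### 5.5 Proof of Corollary 1.4

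Let $B=V^\top UW$ and $X=(BB^\top)^{-1}/(k(d-k))$. We must find the limiting law of $\|X\|_{\rm op}$.

Suppose first that $U$ is Haar. Let $G_1$ and $G_2$ be independent standard Gaussian matrices of sizes $k\times k$ and $(d-k)\times k$. Then $B$ has the law of $G_1(G_1^\top G_1+G_2^\top G_2)^{-1/2}$, and in this representation
$$(BB^\top)^{-1}=I+(G_2G_1^{-1})^\top(G_2G_1^{-1}).$$
Let $g$ be an independent standard Gaussian vector. The variable $|G_1^{-1}g|^2$ is distributed as a ratio $\chi_k^2/\chi_1^2$. Given $G_1$, it is at least $|G_1^{-1}|^2/2$ with probability bounded below. Hence $|G_1^{-1}|=O_P(\sqrt k)$, and $\operatorname{tr}X=O_P(1)$.

Chevet's inequality and Gaussian concentration [28], with a top singular vector for the lower bound, give
$$\|G_2G_1^{-1}\|_{\rm op}=\sqrt{d-k}\,\|G_1^{-1}\|_{\rm op}+O_P(\sqrt k).$$
Edelman's theorem [9] states that $\Pr(\sqrt k\,\sigma_{\min}(G_1)>t)\to e^{-t-t^2/2}$. The claim for Haar matrices follows.

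To transfer it, put $m_j=g^\top X^jg$. Whenever $X$ is defined,
$$(m_j/m_1)^{1/(j-1)}\le\|X\|_{\rm op}\le(m_j/\gamma^2)^{1/j},\tag{13}$$
where $\gamma$ is the component of $g$ along a top unit eigenvector. It is standard Gaussian whatever the law of $U$.

For fixed $g$, the pair $(m_1,m_j)$ is given by a formula of size $O(j)$. Let $j\to\infty$ slowly enough that Theorem 1.1 applies with $\epsilon=1/d$.

Under Haar measure $m_1=O_P(1)$ and $\log\|X\|_{\rm op}$ converges in law. By (13), $j^{-1}\log m_j$ has the same limit. By Theorem 1.1, the statements about $m_1$ and $m_j$ also hold under Kac's walk, and $X$ is defined with probability tending to one. A second use of (13) shows that $\log\|X\|_{\rm op}$ has the same limit under the walk. ∎

## A Linearizing a formula

The construction is standard; see [14]. To each subformula we assign a triple $(B,L,B')$ representing it as $BL^{-1}B'$.

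A fixed matrix $A$ receives $(A,I,I)$. The leaf $U^\top=U^{-1}$ receives $(I,U,I)$. The leaf $U$ is the upper right block of $\left(\begin{smallmatrix}I&-U\\0&I\end{smallmatrix}\right)^{-1}$. For a sum, a product and an inverse, use respectively
$$\left((B_1\;\,B_2),\ \begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},\ \begin{pmatrix}B_1'\\B_2'\end{pmatrix}\right),\qquad
\left((B_1\;\,0),\ \begin{pmatrix}L_1&-B_1'B_2\\0&L_2\end{pmatrix},\ \begin{pmatrix}0\\B_2'\end{pmatrix}\right),$$
$$\left((0\;\,{-I}),\ \begin{pmatrix}L_1&B_1'\\B_1&0\end{pmatrix},\ \begin{pmatrix}0\\I\end{pmatrix}\right).$$

Suppose that the children of a node are defined. By induction and the block inversion formula, the node is defined exactly when its matrix $L$ is invertible, and it then equals $BL^{-1}B'$.

Each $L$ contains at most $s$ copies of $U$. The direct sum of these matrices over all nodes contains at most $s^2$ copies, and it is invertible exactly when the whole formula is defined. Padding the matrices $B,B'$ of the root with zeros gives the representation used in Section 5.2.

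## B Smoothing a convex program

Let $h$ be as in Theorem 1.2. It has an affine minorant. So, for large $j$, the functions
$$h_j(u)=\inf_{u'}\{h(u')+j|u-u'|\}$$
are finite, convex and $j$-Lipschitz. They lie above that minorant and increase pointwise to $h$. Convolution with a narrow centered Gaussian gives smooth convex functions $\tilde h_j$ with $h_j\le\tilde h_j\le h_j+1/j$. These do not depend on $U$.

Fix $U$ and $\alpha>0$. Let $z_\alpha$ be the unique minimizer of $h(z,UX(z))+\alpha|z|^2$, and let $v_\alpha$ be the minimum. Let $z_{j,\alpha}$ be the minimizer with $\tilde h_j$ in place of $h$.

The objective value at $z_{j,\alpha}$ is at most $v_\alpha+1/j$. By the common minorant, the sequence $(z_{j,\alpha})_j$ is therefore bounded. Any limit point $\bar z$ satisfies
$$h_l(\bar z,UX(\bar z))+\alpha|\bar z|^2\le v_\alpha$$
for every large $l$. Letting $l\to\infty$ gives $\bar z=z_\alpha$.

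Finally, comparison with $z^*=z^*(U)$ gives $|z_\alpha|\le|z^*|$ and
$$h(z_\alpha,UX(z_\alpha))\le h(z^*,UX(z^*))+\alpha|z^*|^2 .$$
By lower semicontinuity, every limit point of $z_\alpha$ as $\alpha\to0$ is a minimizer of norm at most $|z^*|$, and so equals $z^*$. Thus
$$z^*(U)=\lim_{\alpha\to0}\,\lim_{j\to\infty}z_{j,\alpha}(U)$$
for every $U\in SO(d)$.
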